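\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\diag}{{\rm diag}}
\newcommand{\trace}{{\rm trace}}

\title{Short Proofs for the Exterior Point Method\\ for Completely Positive Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exterior point method of Zhang and Li computes a completely positive factorization by minimizing a piecewise quartic function. Their main theorem consists of an identity and an inequality that relate this function to its gradient near a stationary point. We prove both parts by restricting the function to one variable: to a segment for the identity, and to an analytic arc for the inequality. The proof is much shorter, avoids an invalid estimate in the original argument, and gives the optimal range of constants. We also give short proofs of their conditions for local and global optimality and of the convergence of their algorithm on this model.
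\end{abstract}

\section{Introduction}

A completely positive factorization (CPF) writes a symmetric matrix as $A=BB^T$ with an entrywise nonnegative $B$. Such factorizations are used in combinatorial and quadratic optimization and in data clustering; see \cite{ZL} for references.

Several algorithms start from a factorization $A=WW^T$ and seek a row-orthonormal $Q$ with $WQ\ge0$. Huang et al.\ \cite{HSS} and Groetzner and D\"ur \cite{GD} alternate between the two constraints, while Lai and Yoshise \cite{LY} optimize over the orthogonal group. Zhang and Li \cite{ZL} penalize both constraints and minimize the resulting function $f$ by a modified nonlinear conjugate gradient (NCG) method.

Since $f$ is not convex, their algorithm must recognize when it is approaching a stationary point $X$ that is not globally optimal, and then restart. The test rests on \cite[Theorem 4]{ZL}, which we take as the main theorem of that paper. It gives an exact formula for $f(X+\Delta)$ in terms of $\nabla f(X+\Delta)$, and bounds $f(X+\Delta)$ by $\|\nabla f(X+\Delta)\|_F\|\Delta\|_F$ if $X$ is globally optimal. The only earlier proof we know is the original one. It expands the two terms of $f$ and of $\nabla f$ separately, splits a neighborhood of $X$ into two regions, and analyzes the kernel of a piecewise linear map on one of them. The estimate obtained on that region is false, as a $2\times2$ instance in Appendix A shows.

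In this paper, we observe that $f$ is a quartic polynomial $p(t)$ on each short segment from $X$. The formula is then the value of $p(1)-\frac12p'(1)$. The quadratic coefficient, which is the only complicated one, cancels and need not be computed. The bound follows by comparing two orders of vanishing along an arc. This second argument is classical: it is the usual proof of the Bochnak--\L ojasiewicz inequality for analytic functions \cite{BL}; see \cite[Section 3.1 and Lemma 4.3]{KMP}. We carry it out in full for $f$. The only result quoted without proof is the textbook curve selection lemma, which supplies the arc.

We also treat the other four theorems of \cite{ZL}, keeping their numbers. None of them is used in the proof of Theorem 4. Theorem 3 reduces to one trace inequality and needs fewer hypotheses. Theorem 5 holds for $f$, but its extension to all lower bounded $C^1$ functions is false, and we state a corrected version.

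Section 2 recalls the model and discusses local and global optimality, including the main theorem. Section 3 treats the modified NCG, and Section 4 concludes. The appendices contain two counterexamples and the proof of Theorem 1.

\section{The Exterior Point Method}

Let $A=WW^T$, where $W\in\mathbb R^{n\times r}$ has full column rank. As in \cite{ZL}, assume that $A=BB^T$ for some nonnegative $B$ with $r_+$ columns. Then $B$ and $W$ have the same range, so $B=WQ$ for some $Q$, and $WQQ^TW^T=WW^T$ forces $QQ^T=I$.

We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $\odot$ for the entrywise product, and $M_-=\min\{M,0\}$ for the entrywise negative part.

\subsection{The optimization model for CPF}

For a fixed $\lambda>0$, the model minimizes
\[
 f(X)=\frac14\|XX^T-I\|_F^2+\frac\lambda2\|(WX)_-\|_F^2,
 \qquad X\in\mathbb R^{r\times r_+}.
\]
Since $f(Q)=0$, the global minimizers are exactly the zeros of $f$. The first term makes the sublevel sets of $f$ bounded. The function is continuously differentiable, with
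\[
 \nabla f(X)=(XX^T-I)X+\lambda W^T(WX)_-.
\]

For a zero-one matrix $T$ of order $n\times r_+$, let the \emph{cell} $\mathcal C_T$ be the set of $X$ for which $T$ marks exactly the negative entries of $WX$. These finitely many cells are defined by linear inequalities and partition the space. Consider the polynomial
\[
 f_T(X)=\frac14\|XX^T-I\|_F^2+\frac\lambda2\|T\odot(WX)\|_F^2.
\]
On $\mathcal C_T$ we have $(WX)_-=T\odot(WX)$. Hence, by continuity,
\begin{equation}\label{cell}
 f=f_T\quad\text{and}\quad\nabla f=\nabla f_T
 \qquad\text{on the closure of }\mathcal C_T.
\end{equation}

\subsection{Conditions for local optimum}

For $X\in\mathcal C_T$, let $x_j$ and $t_j$ be the columns of $X$ and $T$, and put
\[
 H_j=XX^T-I+\lambda W^T\diag(t_j)W.
\]
The Hessian $S$ of $f_T$ at $X$ has the blocks $(x_i^Tx_j)I+x_jx_i^T$, with $H_j$ added to the $j$-th diagonal block.\footnote{This is the matrix used in \cite[Appendix B]{ZL}. The statement of Theorem 1 there omits $\lambda$ and has $x_j$ in place of $Wx_j$ in the definition of $t_j$.} We let $S$ act on matrices by stacking their columns.

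\begin{theorem}\label{thm1}
A stationary point $X$ is a local minimizer of $f$ in each of the following cases.

(a) $S$ is positive definite.

(b) $S$ is positive semidefinite, each $\Delta$ in its null space satisfies $X\Delta^T+\Delta X^T=0$, and its nonzero eigenvalues are at least $\|X\|_2^2$.
\end{theorem}

We defer the proof to Appendix B and turn to global minimizers.

\subsection{Global optimum}

Let $f_{\min}$ be the infimum of the nonzero critical values of $f$, or $+\infty$ if there are none. Corollary \ref{cor} below shows that $f_{\min}>0$.

\begin{theorem}
If $\{f(X_k)\}$ is descending, $\nabla f(X_k)\to0$, and $f(X_k)<f_{\min}$ for some $k$, then $f(X_k)\to0$.
\end{theorem}

\begin{proof}
We argue as in \cite{ZL}. The bounded sequence $\{X_k\}$ has an accumulation point, which is stationary. So $\lim_kf(X_k)$ is a critical value below $f_{\min}$, and must be zero.
\end{proof}

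The next criterion does not involve $f_{\min}$. The version in \cite{ZL} also assumes that $\{f(X_k)\}$ is descending and that $f(X_k)<\alpha^2/4$. Neither is needed.

\begin{theorem}
Suppose that $\nabla f(X_k)\to0$ and $\limsup_k\|X_k\|_2\le1$. If for some $\alpha\in(0,1)$ and all large $k$,
\[
 \lambda\|(WX_k)_-\|_F^2\le\alpha\|X_kX_k^T-I\|_F-\|X_kX_k^T-I\|_F^2,
\]
then every accumulation point $X$ of $\{X_k\}$ is globally optimal.
\end{theorem}

\begin{proof}
The matrix $M=I-XX^T$ is positive semidefinite, so $\|M\|_F\le\trace(M)$. The equality $\langle\nabla f(X),X\rangle=0$ and the limit of the hypothesis give
\[
 \trace(M)=\|M\|_F^2+\lambda\|(WX)_-\|_F^2\le\alpha\|M\|_F\le\alpha\,\trace(M).
\]
As $\alpha<1$, all these quantities vanish, and $f(X)=0$.
\end{proof}

We now come to the main theorem. We use the curve selection lemma \cite[Lemma 3.1]{Mi}.

\begin{lemma}\label{csl}
Let $Z\subset\mathbb R^N$ be defined by finitely many polynomial equations and inequalities, and let $x$ lie in the closure of $Z$. Then there is a real analytic arc $\gamma:[0,\varepsilon)\to\mathbb R^N$ with $\gamma(0)=x$ and $\gamma(t)\in Z$ for $t>0$.
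\end{lemma}

In \cite{Mi} the inequalities are strict. The form above follows by splitting each $\ge$ into the cases $>$ and $=$.

\begin{theorem}[Main theorem]\label{main}
Let $X$ be a stationary point of $f$, and write $\tilde X=X+\Delta$. For all sufficiently small $\Delta$,
\begin{equation}\label{identity}
 f(\tilde X)=f(X)+\frac12\langle\nabla f(\tilde X),\Delta\rangle
 -\frac12\langle\Delta\Delta^TX,\Delta\rangle-\frac14\|\Delta\Delta^T\|_F^2.
\end{equation}
If $X$ is globally optimal and $1<c<2$, then for all sufficiently small $\Delta$,
\begin{equation}\label{ineq}
 c\,f(\tilde X)\le\|\nabla f(\tilde X)\|_F\|\Delta\|_F.
\end{equation}
In particular, $f(\tilde X)<\|\nabla f(\tilde X)\|_F\|\Delta\|_F$ unless $\tilde X$ is itself globally optimal.
\end{theorem}

\begin{proof}
Take $\Delta$ so small that every nonzero entry of $WX$ keeps its sign in $W\tilde X$. Then each entry of $WX+tW\Delta$ has constant sign for $0<t\le1$, so these points $X+t\Delta$ lie in one cell. By (\ref{cell}),
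\[
 p(t):=f(X+t\Delta)=a_0+a_1t+a_2t^2+a_3t^3+a_4t^4,\qquad 0\le t\le1.
\]
Here $a_0=f(X)$, and $a_1=0$ since $X$ is stationary. The terms of degree three and four come only from $\frac14\|t(X\Delta^T+\Delta X^T)+t^2\Delta\Delta^T\|_F^2$, so $a_3=\langle\Delta\Delta^TX,\Delta\rangle$ and $a_4=\frac14\|\Delta\Delta^T\|_F^2$. Now
\[
 p(1)-\tfrac12p'(1)=a_0-\tfrac12a_3-a_4,
\]
which is (\ref{identity}).

Next let $f(X)=0$, and suppose that the points violating (\ref{ineq}) accumulate at $X$. Then so do those in some one cell $\mathcal C_T$, where the violation is the polynomial inequality $\|\nabla f_T(\tilde X)\|_F^2\|\Delta\|_F^2<c^2f_T(\tilde X)^2$. Lemma \ref{csl} gives an analytic arc $X+\Delta(t)$, with $\Delta(0)=0$, that consists of such points for $t>0$. By (\ref{cell}), $h(t)=f(X+\Delta(t))$ is analytic. For $t>0$, the violation and $f(X)=0$ imply $h(t)>0$ and $\Delta(t)\ne0$, and the chain rule gives
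\[
 \frac{t\,h'(t)}{h(t)}
 \le\frac{t\,\|\nabla f(X+\Delta(t))\|_F\|\Delta'(t)\|_F}{h(t)}
 \le c\,\frac{t\,\|\Delta'(t)\|_F}{\|\Delta(t)\|_F}.
\]
Let $m$ and $k$ be the orders of vanishing of $h(t)$ and $\Delta(t)$ at $t=0$. Letting $t\downarrow0$, we get $m\le ck<2k$. However, $XX^T=I$ and $WX\ge0$ show that $\tilde X\tilde X^T-I$ and $(W\tilde X)_-$ are both $O(\|\Delta\|_F)$. Thus $h(t)=O(\|\Delta(t)\|_F^2)$ and $m\ge2k$, a contradiction.
\end{proof}

The exception in the last sentence of the theorem is not stated in \cite{ZL}. It is unavoidable, because both sides vanish at a global minimizer $\tilde X$, for example at $\tilde X=X$. Also, (\ref{ineq}) fails with $c=2$ near every global minimizer $X$, since $\tilde X=(1-t)X$ with $0<t<1$ gives
\[
 \frac{\|\nabla f(\tilde X)\|_F\|\Delta\|_F}{f(\tilde X)}=\frac{4(1-t)}{2-t}<2.
\]

The restart test of \cite{ZL} is based on the following consequence.

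\begin{corollary}\label{cor}
Let $X$ be stationary. As $\tilde X\to X$ through points with $f(\tilde X)>0$,
\[
 \frac{\|\nabla f(\tilde X)\|_F}{f(\tilde X)}\to
 \begin{cases}0,&\text{if }f(X)>0,\\ +\infty,&\text{if }f(X)=0.\end{cases}
\]
Moreover, if $f$ has nonzero critical values, then it has a smallest one.
\end{corollary}

\begin{proof}
The first case holds by continuity. In the second, the ratio eventually exceeds $1/\|\Delta\|_F$. In particular, stationary points with $f>0$ cannot accumulate at a zero of $f$, so they form a closed set. If this set is nonempty, $f$ attains a minimum on it, as its sublevel sets are bounded.
\end{proof}

\section{Modified nonlinear conjugate gradient algorithm}

The criteria in Theorems 2 and 3 require $\nabla f(X_k)\to0$. We check that the algorithm of \cite{ZL} provides this.

\subsection{The modified NCG}

Let $\phi:\mathbb R^N\to\mathbb R$ be continuously differentiable and bounded below. Write $g_k=\nabla\phi(x_k)$ and $y_k=g_{k+1}-g_k$. From any $x_0$ and $d_0=-g_0$, the iteration is
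\[
 x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,
\]
where, for fixed $\nu>1/4$ and $\kappa>0$,
\[
 \beta_k=\min\Big\{\max\{b_k,0\},\frac{\kappa\|g_{k+1}\|}{\|d_k\|}\Big\},\qquad
 b_k=\frac{\langle g_{k+1},y_k\rangle}{\|g_k\|^2}
 -\frac{\nu\|y_k\|^2\langle g_{k+1},d_k\rangle}{\|g_k\|^4}.
\]
The step length $\alpha_k>0$ satisfies the weak Wolfe conditions with $0<\rho<\sigma<1$:
\begin{equation}\label{wolfe}
 \phi(x_{k+1})\le\phi(x_k)+\rho\langle g_k,s_k\rangle,\qquad
 \langle g_{k+1},s_k\rangle\ge\sigma\langle g_k,s_k\rangle.
\end{equation}
The iteration stops if it reaches a stationary point, so we assume that all $g_k\ne0$.

\subsection{Convergence of the modified NCG}

The following angle condition is from \cite{ZL}. Its proof completes a square, as in \cite{HZ,Yu,LNZ}.

\begin{lemma}\label{angle}
Let $\mu=\frac{4\nu-1}{4\nu(1+\kappa)}$. Then $d_k\neq0$ and $-\langle g_k,d_k\rangle\ge\mu\|g_k\|\|d_k\|$ for all $k$.
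\end{lemma}

\begin{proof}
This is clear for $k=0$. With $u=\langle g_{k+1},d_k\rangle y_k/\|g_k\|^2$,
\[
 b_k\langle g_{k+1},d_k\rangle=\langle g_{k+1},u\rangle-\nu\|u\|^2\le\frac{\|g_{k+1}\|^2}{4\nu}.
\]
The same bound holds with $\beta_k$ in place of $b_k$, since $\beta_k$ lies between $0$ and $b_k$. Hence $-\langle g_{k+1},d_{k+1}\rangle\ge(1-\frac1{4\nu})\|g_{k+1}\|^2>0$, while $\|d_{k+1}\|\le(1+\kappa)\|g_{k+1}\|$.
\end{proof}

Convergence now follows by the classical argument going back to Wolfe \cite{Wo}.

\begin{theorem}\label{ncg}
The sequence $\{\phi(x_k)\}$ decreases and converges, and $\liminf_k\|g_k\|=0$. If $\nabla\phi$ is uniformly continuous on the set of iterates, then $g_k\to0$. This is the case if the iterates are bounded, and hence for $\phi=f$ with any starting point.
\end{theorem}

\begin{proof}
By Lemma \ref{angle} and the Cauchy--Schwarz inequality, (\ref{wolfe}) gives
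\[
 \phi(x_k)-\phi(x_{k+1})\ge\rho\mu\|g_k\|\|s_k\|,\qquad
 \|g_{k+1}-g_k\|\ge(1-\sigma)\mu\|g_k\|.
\]
By the first inequality, $\{\phi(x_k)\}$ decreases to a limit and $\sum_k\|g_k\|\|s_k\|<\infty$. Fix $\varepsilon>0$. Under uniform continuity, the second gives a $\delta>0$ such that $\|g_k\|\ge\varepsilon$ implies $\|s_k\|\ge\delta$. This can happen only finitely often, so $g_k\to0$. Finally, if $\liminf_k\|g_k\|>0$, then $\sum_k\|s_k\|<\infty$. The iterates are then bounded, so $g_k\to0$, a contradiction.
\end{proof}

In \cite[Theorem 5]{ZL} and \cite[Theorem 4.2]{LNZ}, $g_k\to0$ is asserted without boundedness or uniform continuity. Appendix A gives a counterexample. The application to the CPF is not affected.

\section{Conclusions}

The relation between $f$ and $\nabla f$ near a stationary point comes from the fact that $f$ is a quartic polynomial on each of finitely many cells. A segment gives the identity, and an arc gives the inequality with every constant below $2$. The second argument does not estimate the neighborhood in which (\ref{ineq}) holds. Such an estimate in terms of $W$ and $\lambda$ would help in choosing the restart tolerances.

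\appendix
\section{Two counterexamples}

\textbf{The estimate in the original proof of Theorem \ref{main}.}
For a global minimizer $X$, that proof asserts $\|\nabla f(\tilde X)\|_F\ge\|\Delta\|_F^2$ for all small $\Delta$ at which
\[
 g(\Delta)=2\langle\Delta^TX,\Delta^T\Delta\rangle+\|\Delta\Delta^T\|_F^2
 =\langle\tilde X\tilde X^T-I,\Delta\Delta^T\rangle
\]
is negative. For small $\theta>0$, take
\[
 W=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad X=I,\qquad
 \tilde X=(1-\theta^3)\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix}.
\]
Then $W\tilde X>0$ and $\tilde X\tilde X^T-I=-(2\theta^3-\theta^6)I$. Hence $g(\Delta)<0$ and $\|\nabla f(\tilde X)\|_F=O(\theta^3)$, whereas $\|\Delta\|_F^2\sim2\theta^2$.

\medskip\noindent
\textbf{Unbounded iterates in Theorem \ref{ncg}.}
On the real line, let $\varepsilon_k=4^{-k}$, $x_{2k}=2k+\varepsilon_k$ and $x_{2k+1}=2k$ for $k\ge0$. These points are distinct and have no finite accumulation point. Prescribing $\log\phi$ by bump functions with disjoint supports, we obtain a positive smooth $\phi$ with
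\[
 \phi(x_{2k})=5\varepsilon_k,\quad \phi'(x_{2k})=1,\qquad
 \phi(x_{2k+1})=4\varepsilon_k,\quad \phi'(x_{2k+1})=-\varepsilon_k.
\]
Each $s_j=x_{j+1}-x_j$ has the sign of $-g_j$, as does $d_j$ by Lemma \ref{angle}. So $s_j=\alpha_jd_j$ with $\alpha_j>0$. Steps $j=2k$ and $j=2k+1$ lower $\phi$ by $\varepsilon_k$ and $\frac{11}4\varepsilon_k$, while $|g_js_j|$ equals $\varepsilon_k$ and $\varepsilon_k(2+\varepsilon_{k+1})\le\frac94\varepsilon_k$, respectively. Moreover, $g_{j+1}s_j>0$ for every $j$. Thus (\ref{wolfe}) holds for all $0<\rho<\sigma<1$, and yet $g_{2k}=1$ for all $k$.

\section{Proof of Theorem \ref{thm1}}

\begin{proof}
Negative entries of $WX$ stay negative near $X$, so $f\ge f_T$ there. By (\ref{cell}), $f_T(X)=f(X)$ and $\nabla f_T(X)=0$. It therefore suffices to show that $X$ is a local minimizer of $f_T$. In case (a), this is the second derivative test.

In case (b), let $L(\Delta)=X\Delta^T+\Delta X^T$, and let $H$ be the block diagonal operator with blocks $H_j$. Since the linear terms cancel,
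\[
 f_T(X+\Delta)-f_T(X)=\frac12\langle H\Delta,\Delta\rangle+\frac14\|L(\Delta)+\Delta\Delta^T\|_F^2.
\]
So it is enough to show that every $H_j$ is positive semidefinite. The display gives $S=H+\frac12L^*L$, and the hypothesis $\ker S\subset\ker L$ then yields $\ker S\subset\ker H$.

Suppose that $H_jv=-\tau v$ with $\tau>0$ and $\|v\|=1$. The $j$-th column of $\nabla f(X)=0$ reads $H_jx_j=0$, so $v\perp x_j$. The unit-norm matrix $\Delta=ve_j^T$ is an eigenvector of $H$ for $-\tau$, and is therefore orthogonal to $\ker S$. The eigenvalue hypothesis now gives
\[
 \|X\|_2^2\le\langle S\Delta,\Delta\rangle
 =-\tau+\frac12\|x_jv^T+vx_j^T\|_F^2=-\tau+\|x_j\|^2<\|X\|_2^2,
\]
a contradiction.
\end{proof}

\end{document}
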